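# The price of model selection for weighted envelope estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envelope estimators can be far more efficient than the estimator from which they are built, but part of the gain is spent on learning the envelope dimension. The candidate estimators are nonlinear and discontinuous, so the known sharp oracle inequalities for model averaging do not measure this cost. We show that no assumption on the candidates is needed. Given any $K$ estimators of a normal mean with covariance $\Sigma$, some weighted average of them has, at every parameter value, a risk within $2^{-1/2}\|\Sigma\|_F\log(5K)$ of the smallest of the $K$ risks. The data are not split. For $\Sigma=I_p$ the worst-case price is asymptotic to $p\{2\Phi(\log K/\sqrt{2p})-1\}$ as $p,K\to\infty$. Its order is $\min(p,\sqrt p\log K)$, in contrast with the classical $\log K$. We extend the inequality to an estimated covariance matrix and, uniformly over distributions, to model-free envelope estimation.

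**Keywords**: aggregation; envelope methodology; model averaging; model selection; oracle inequality

## 1 Introduction

Suppose that a sample of size $n$ yields an estimator $\tilde\theta$ of $\theta\in\mathbb R^p$ with
$$\sqrt n(\tilde\theta-\theta)\overset{d}{\to}N(0,\Sigma).\tag{1}$$
Envelope methods (Cook et al., 2010; Cook and Zhang, 2015) turn $\tilde\theta$ into a list of estimators $\hat\theta_0,\ldots,\hat\theta_p$, one for each possible dimension of a subspace that contains $\theta$. The best member of the list can be much more accurate than $\tilde\theta$, but the user does not know which member that is. Zhang and Mai (2018) showed how to select the dimension consistently. Eck and Cook (2017) and Eck (2020) replaced selection by an average with data-dependent weights,
$$\hat\theta_w=\sum_k w_k\hat\theta_k,\qquad w_k\ge0,\qquad\sum_kw_k=1.\tag{2}$$

Eck (2020) starts from the observation that nobody knows how much of the efficiency gain survives the choice of dimension. His theory fixes the distribution and lets $n$ grow, so that all weight ends on the true dimension and the cost of selection disappears from the limit. The finite-sample risk calculations of Kwon and Zou (2023) treat the envelope as known. To see the cost, one must ask how close the risk of (2) can be to the risk of the best candidate, simultaneously for all distributions.

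The theory of aggregation answers this question for special candidates. For $K$ fixed vectors the price is of order $\log K$ (Tsybakov, 2003). The same holds for projections (Leung and Barron, 2006) and for broad classes of affine estimators (Dalalyan and Salmon, 2012; Bellec, 2018). Bellec and Zhang (2021) treat Lipschitz estimators. Baraud et al. (2014) allow arbitrary candidates, but their bound has a leading constant larger than one and involves approximation by linear spaces. Splitting or cloning the data (Nemirovski, 2000) compares the aggregate with candidates fitted to noisier data. None of these gives leading constant one relative to the envelope estimators themselves.

In this paper we answer the question for arbitrary candidates. Theorem 1 is a finite-sample oracle inequality with leading constant one. Theorem 2 finds the exact worst-case price. It shows that one can always match the best of $K$ estimators of a $p$-dimensional mean up to $o(p)$ if and only if $\log K=o(\sqrt p)$. Theorem 3 carries the inequality to the general setting (1), with no likelihood, no eigenvalue gap and no lower bound on the signal. Proofs are in the Supplementary Materials.

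## 2 Envelope properties

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\varphi,\Phi$ for the standard normal density and distribution function.

**Definition 1** (Envelope). For a symmetric matrix $M$, the envelope $\mathcal E_M(U)$ is the smallest subspace that contains $\operatorname{span}(U)$ and is mapped into itself by $M$.

The usual choices are $M=\Sigma$ and $U=\theta\theta^T$. Given estimates $\widehat M>0$ and $\widehat U\ge0$, the full Grassmannian (FG) estimator of dimension $k$ is $\hat\theta_k=\widehat\Gamma\widehat\Gamma^T\tilde\theta$, where $\widehat\Gamma$ minimizes
$$J_n(\Gamma)=\log|\Gamma^T\widehat M\Gamma|+\log|\Gamma^T(\widehat M+\widehat U)^{-1}\Gamma|$$
over semi-orthogonal $p\times k$ matrices. The 1D algorithm (Cook and Zhang, 2016) finds the columns one at a time. In both cases $\hat\theta_0=0$ and $\hat\theta_p=\tilde\theta$.

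These estimators jump when the global minimizer moves from one local minimum to another. They do have one weak form of regularity. Break ties lexicographically, and put $\hat\theta_k=\tilde\theta$ where the objective is undefined. Since $\exp J_n$ is rational, the Tarski–Seidenberg theorem shows that the FG and 1D estimators are semi-algebraic functions of $(\tilde\theta,\widehat M,\widehat U)$. Only Theorem 3 uses this fact.

## 3 Weighted envelope methodology

Throughout, $k$ ranges over a set of $K$ candidates, and $\alpha_k>0$ are fixed numbers with $\sum_k\alpha_k\le1$. The default is $\alpha_k=1/K$.

### 3.1 A finite-sample oracle inequality

We first take (1) to be exact and absorb $n$ into the scale. The data are $(\tilde\theta,S)$, and under each distribution $P$ in the model,
$$\tilde\theta\sim N(\theta,\Sigma),\qquad\Sigma>0,\qquad S\text{ is independent of }\tilde\theta.\tag{3}$$
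The law of the auxiliary statistic $S$ may depend on $P$, and hence on $\theta$, in any way. We require only that these laws be dominated by one $\sigma$-finite measure. Let $R(P,\hat\theta)=E_P\|\hat\theta-\theta\|^2$.

**Theorem 1.** *Let the candidates $\hat\theta_k$ be any measurable functions of $(\tilde\theta,S)$ in model (3).*

*(a) If $\Sigma$ is known, there are weights $w_k(\tilde\theta,S)$ such that, for every $P$ and $k$,*
$$R(P,\hat\theta_w)\le R(P,\hat\theta_k)+2^{-1/2}\|\Sigma\|_F\log(5/\alpha_k).$$

*(b) Suppose that $\Sigma$ depends on $P$. Let $\widehat\Sigma=\widehat\Sigma(S)>0$ be any estimator of it, and put $\omega=\max\{1,\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}\|\}$. There are weights such that, for every $P$ and $k$,*
$$R(P,\hat\theta_w)\le R(P,\hat\theta_k)+\sqrt2\,E_P\big(\omega^2\|\widehat\Sigma\|_F\big)\log(5/\alpha_k)+2E_P\operatorname{tr}\{(\widehat\Sigma-\Sigma)\Sigma^{-1}(\widehat\Sigma-\Sigma)\}.$$

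**Remarks**:

1. The remainder should be compared with $\operatorname{tr}\Sigma$, the risk of $\tilde\theta$. It does not involve the dimension of $S$. This matters for envelopes, whose candidates depend on the $p(p+1)/2$ entries of $\widehat M$.

2. Take $\hat\theta_k$ to be minimax over an arbitrary submodel $\mathcal P_k$. Then one estimator attains all $K$ minimax risks up to the stated remainder. Thus the theorem bounds the cost of not knowing the dimension for every method of fitting an envelope.

3. Averaging cannot be replaced by selection. Let $p=\Sigma=1$ and take the constant candidates $\pm t$. At one of the points $\theta=\pm1$, any selection rule errs with probability at least $\Phi(-1)$. Its excess risk is then at least $4t\Phi(-1)$, which is unbounded in $t$.

4. The proof uses the duality behind restricted Bayes rules (Hodges and Lehmann, 1952). This reduces the problem to bounding how much a $K$-valued label can improve a Bayes estimator. We write the improvement as the covariance of a Gaussian quadratic form with the negative log posterior probability of the label. That identity is a relative of those in Brown (1971) and Guo et al. (2005).

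### 3.2 The exact price

Let $\tilde\theta\sim N(\theta,I_p)$, with no auxiliary statistic. Define
$$\Delta(p,K)=\sup_{\hat\theta_1,\ldots,\hat\theta_K}\ \inf_{\hat\theta}\ \sup_{\theta\in\mathbb R^p}\Big\{R(\theta,\hat\theta)-\min_kR(\theta,\hat\theta_k)\Big\},$$
where the candidates have finite risk and the infimum is over all estimators.

**Theorem 2.** *The value of $\Delta(p,K)$ is unchanged if $\hat\theta$ is required to have the form (2). Moreover:*

*(a) There is an absolute constant $c_0>0$ such that, for all $p\ge1$ and $K\ge2$,*
$$c_0\min\{p,\sqrt p\log K\}\le\Delta(p,K)\le\min\{p,\sqrt{p/2}\,\log(5K)\}.$$

*(b) As $p\to\infty$ and $K\to\infty$, at any relative rate,*
$$\Delta(p,K)=\{1+o(1)\}\;p\left\{2\Phi\!\left(\frac{\log K}{\sqrt{2p}}\right)-1\right\}.$$

**Remarks**:

1. When $K\to\infty$ and $\log K=o(\sqrt p)$, the price is asymptotic to $\sqrt{p/\pi}\,\log K$. A general oracle inequality with leading constant one and remainder of order $\log K$, or even $\sqrt{p\log K}$, is therefore impossible.

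2. The hardest candidates are decoders of $K$ random codes operating near capacity. Such codes are familiar in information theory (Poltyrev, 1994; Anantharam and Baccelli, 2015). Their transition window, of width $\sqrt{p/2}$, was identified by Ingber et al. (2013). The upper bound in (b) shows that no other family of candidates is harder to first order.

### 3.3 Model-free weighted envelope estimation

Let $V_n\in\mathbb R^d$ be a statistic whose first $p$ coordinates are $\tilde\theta$. It estimates $v(P)$, whose first $p$ coordinates are $\theta$. A typical choice is $V_n=(\tilde\theta,\operatorname{vech}\widehat M)$, with $\widehat U=\tilde\theta\tilde\theta^T$. The dimensions are fixed, and $P$ ranges over a class $\mathcal P$ on which the following hold.

- **(A1)** The Prokhorov distance between the law of $\sqrt n\{V_n-v(P)\}$ and $N\{0,\Omega(P)\}$ tends to zero uniformly in $P$. The matrices $\Omega(P)$ lie in a compact set $\mathcal O$ of positive definite matrices.
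- **(A2)** There is an estimator $\widehat\Omega$ with $\widehat\Omega-\Omega(P)\to0$ in probability, uniformly in $P$.
- **(A3)** The variables $n\|\tilde\theta-\theta\|^2$ are uniformly integrable over $P$ and all large $n$.

For the sample mean and covariance, these hold when the centered observations have a uniformly bounded moment of order greater than four and $\Omega(P)$ is bounded below. Let $\Sigma(P)$ be the leading $p\times p$ block of $\Omega(P)$, and let $R_n(P,\hat\theta)=nE_P\|\hat\theta-\theta\|^2$.

**Theorem 3.** *Assume (A1)–(A3). Let the candidates be semi-algebraic functions of $V_n$, one of which is $\tilde\theta$. There are weights, depending on the data only through $(V_n,\widehat\Omega)$, such that*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \max_k\Big\{R_n(P,\hat\theta_w)-R_n(P,\hat\theta_k)-2^{-1/2}\|\Sigma(P)\|_F\log(5/\alpha_k)\Big\}\le0.$$

**Remarks**:

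1. The theorem covers the FG estimators, the 1D estimators, or both lists together. The supremum is inside the limit. It therefore includes weak signals, nearly tied eigenvalues, and all other sequences along which the selected dimension stays volatile.

2. For an envelope list, take $\alpha_p=1/2$ and $\alpha_k=1/\{2(k+1)(k+2)\}$ for $k<p$. The price relative to dimension $k$ is then of order $\|\Sigma\|_F\log(k+2)$. The price relative to $\tilde\theta$ is at most $1.63\|\Sigma\|_F$.

## 4 Bootstrap smoothing

The weights above come from a minimax argument, and we do not have a fast algorithm for them. A simple procedure attains a larger remainder. It combines the cloning device of Nemirovski (2000) with the exponential weights of Leung and Barron (2006). The perturbation is chosen so small that the refitted candidates have almost their original distribution.

Work in model (3) with known $\Sigma$. Fix $0<\epsilon\le1/2$ and put $t=\epsilon/\|\Sigma\|_F$. Draw $Z^*\sim N(0,I_p)$ and compute
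$$\hat\theta_k^*=\hat\theta_k(\tilde\theta+\sqrt t\,\Sigma Z^*,S),\qquad w_k^*\propto\alpha_k\exp\{-t\|\tilde\theta-Z^*/\sqrt t-\hat\theta_k^*\|^2/6\}.$$
Let $\bar\theta$ be the average of $\sum_kw_k^*\hat\theta_k^*$ over any fixed number of draws.

**Proposition 1.** *For every $P$, and every $k$ with finite risk,*
$$R(P,\bar\theta)\le R(P,\hat\theta_k)+\epsilon\operatorname{sd}_P\big(\|\hat\theta_k-\theta\|^2\big)+6\epsilon^{-1}\|\Sigma\|_F\log(1/\alpha_k).$$

Suppose that $\Sigma=I_p$, that $\log K=o(\sqrt p)$, and that the loss of the best candidate has standard deviation $O(p)$. Then $\epsilon=p^{-1/4}\sqrt{\log K}$ gives a remainder of order $p^{3/4}\sqrt{\log K}=o(p)$.

## 5 Examples

### 5.1 Multivariate linear regression

This is the setting of Eck and Cook (2017). Let $\mathbf Y_i=b_0+\beta\mathbf X_i+\varepsilon_i$, with independent errors $\varepsilon_i\sim N_r(0,\Sigma_\varepsilon)$ and $q$ fixed centered predictors of full rank. All parameters are unknown. Let $R(\hat\beta)=E\sum_i\|(\hat\beta-\beta)\mathbf X_i\|^2$, so that least squares has risk $q\operatorname{tr}\Sigma_\varepsilon$. Let $\hat\beta_0,\ldots,\hat\beta_r$ be the response envelope estimators.

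**Corollary 1.** *If $m=n-q-1\ge r$, there are weights such that, for all parameter values and all $k$,*
$$R(\hat\beta_w)\le R(\hat\beta_k)+C_0\sqrt q\,\|\Sigma_\varepsilon\|_F\log(5/\alpha_k)+\frac{2(r+1)}{m}\,q\operatorname{tr}\Sigma_\varepsilon,$$
*where $C_0$ is an absolute constant.*

For well-conditioned $\Sigma_\varepsilon$, choosing the dimension costs a fraction $O\{\log(r+1)/\sqrt{qr}+r/m\}$ of the least squares risk.

### 5.2 Information criterion weights

The FG weights of Eck (2020) are $w_k\propto\exp\{-nJ_n(\widehat\Gamma_k)-Ck\log n\}$. They do not satisfy Theorem 3 with any finite remainder.

Take an $N(\theta_n,I_p)$ sample with $n\|\theta_n\|^2=(C/2)\log n$. Let $\tilde\theta$ and $\widehat M$ be its mean and covariance, and let $\widehat U=\tilde\theta\tilde\theta^T$. If $\Gamma_0$ completes $\Gamma$ to an orthogonal matrix, Fischer's inequality gives
$$J_n(\Gamma)=\log\frac{|\Gamma^T\widehat M\Gamma|\,|\Gamma_0^T(\widehat M+\widehat U)\Gamma_0|}{|\widehat M+\widehat U|}\ge\log\frac{|\widehat M|}{|\widehat M+\widehat U|}\ge-\tilde\theta^T\widehat M^{-1}\tilde\theta.$$
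Hence $w_k/w_0\le n^{-C/2+o_P(1)}$ for $k\ge1$, and $\|\hat\theta_w\|=o_P(\|\theta_n\|)$. The scaled risk is at least $\{C/2-o(1)\}\log n$, while that of $\tilde\theta$ is $p$. This is an instance of the phenomenon described by Yang (2005) and Leeb and Pötscher (2008).

### 5.3 When the price is negligible

Consider an $N(\theta,\Sigma)$ sample with known $\Sigma$ of effective rank $\varrho=\operatorname{tr}\Sigma/\|\Sigma\|$. Fix $u$. Along a sequence of such problems, one estimator can match $\hat\theta_0,\ldots,\hat\theta_u$ and $\tilde\theta$ at every $\theta$, up to $o(\operatorname{tr}\Sigma)$ in scaled risk, if and only if $\varrho\to\infty$.

Sufficiency follows from Theorem 1(a), because $\|\Sigma\|_F\le\varrho^{-1/2}\operatorname{tr}\Sigma$.

For necessity we use the argument of Brown and Low (1996). Suppose that the excess risk of $\hat\theta$ is at most $\delta$ everywhere, so that $R_n(0,\hat\theta)\le\delta$. Let $\sqrt n\,\theta'$ be a leading eigenvector of $\Sigma$ of length $2\sqrt{\operatorname{tr}\Sigma}$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives $E_{\theta'}\|\sqrt n\,\hat\theta\|\le e^{2\varrho}\sqrt\delta$. Therefore
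$$2\sqrt{\operatorname{tr}\Sigma}\le\sqrt{\operatorname{tr}\Sigma+\delta}+e^{2\varrho}\sqrt\delta,$$
and so $\delta\ge e^{-4\varrho}\operatorname{tr}\Sigma/4$.

## 6 Discussion

An envelope can save up to $\operatorname{tr}\Sigma$ in risk. With suitable weights, uncertainty about its dimension takes back at most a logarithmic multiple of $\|\Sigma\|_F$, however unstable the fitted envelopes are. The weighted form (2) loses nothing in the worst case, since no other kind of estimator has a smaller price.

Some questions remain. Theorem 2 is sharp over all families of candidates, and its extremal families are not envelope estimators. The FG or 1D list may admit a smaller remainder. We do not know whether the optimal price can be attained by a fast algorithm, or whether the term of order $r/m$ in Corollary 1 is necessary. Finally, our results concern risk and do not provide confidence regions.

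## Supplementary Materials: proofs of technical results

A *prior* will mean a finitely supported distribution for a pair $(P,\kappa)$, where $\kappa$ is the label of a candidate. Given the pair, the data $\mathcal X$ are drawn from $P$. Under this joint law define
$$DU=E(U\mid\mathcal X,\kappa)-E(U\mid\mathcal X).$$
The operator $D$ is an orthogonal projection in $L^2$. The quantity $E\|D\theta\|^2$ is the decrease in Bayes risk when $\kappa$ is revealed.

**Lemma 1.** *In a dominated model, let $\psi(P,k)\in[0,\infty]$ satisfy $E\|D\theta\|^2\le E\psi(P,\kappa)$ for every prior. Then, for any candidates, there are weights with $R(P,\hat\theta_w)\le R(P,\hat\theta_k)+\psi(P,k)$ for all $P$ and $k$.*

*Proof.* Given a prior, let $w_k=\Pr(\kappa=k\mid\mathcal X)$, $\mu_k=E(\theta\mid\mathcal X,\kappa=k)$ and $\bar\mu=\sum_kw_k\mu_k$. By Jensen's inequality,
$$\begin{aligned}E\|\hat\theta_w-\theta\|^2&=E\|\bar\mu-\theta\|^2+E\Big\|\sum_kw_k(\hat\theta_k-\mu_k)\Big\|^2\\&\le E\|\bar\mu-\theta\|^2+E\|\hat\theta_\kappa-\mu_\kappa\|^2=E\|\hat\theta_\kappa-\theta\|^2+E\|D\theta\|^2.\end{aligned}\tag{4}$$

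Fix $\epsilon>0$ and finitely many pairs $(P_i,k_i)$, $i\le N$, for which $b_i=R(P_i,\hat\theta_{k_i})+\psi(P_i,k_i)$ is finite. Let $\mathcal C$ be the set of $z\in\mathbb R^N$ such that, for some weights, $z_i\ge R(P_i,\hat\theta_w)-b_i$ for all $i$. This set is convex and bounded below. By (4), for each strictly positive probability vector $Q$ it contains a point with $Q^Tz\le0$.

Suppose that $\mathcal C$ missed $(-\infty,\epsilon)^N$. Separation would give a probability vector $Q$ with $Q^Tz\ge\epsilon$ on $\mathcal C$. Since $\mathcal C$ is bounded below, mixing $Q$ with a small multiple of the uniform vector would give a strictly positive $Q'$ with $Q'^Tz>0$ on $\mathcal C$. This is a contradiction. Hence any finite set of the required inequalities can be met within $\epsilon$.

The set of weight functions is weak* compact in $L^\infty(\nu)^K$, where $\nu$ is the dominating measure. The map $w\mapsto R(P,\hat\theta_w)$ is weak* lower semicontinuous. Indeed, it is the supremum of the continuous affine maps
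$$w\mapsto E_P\{2h^T(\hat\theta_w-\theta)-\|h\|^2\}$$
over bounded functions $h(\mathcal X)$ supported on sets where all candidates are bounded. The finite intersection property now gives weights that meet all the inequalities for all $\epsilon$. ∎

*Proof of Theorem 1.* In part (a) set $\widehat\Sigma=\Sigma$, so that $\omega=1$. Fix a prior. We may assume that the claimed remainder is finite on its support. Put
$$\xi=\tilde\theta-\theta=\Sigma^{1/2}Z,\qquad\zeta=\widehat\Sigma\Sigma^{-1}\xi.$$
Here $Z$ is standard normal and independent of $(P,\kappa,S)$, and $\zeta$ is square integrable.

Let $f_k(x,s)$ be the joint density of $(\tilde\theta,S,\kappa)$ at $(x,s,k)$. Let $f=\sum_kf_k$ and $L_k=\log(f/f_k)$, and write $L=L_\kappa(\tilde\theta,S)$. Since $e^{-L_k}$ is the posterior probability of $k$,
$$L\ge0,\qquad E(\alpha_\kappa e^{L}\mid\mathcal X)\le1.\tag{5}$$

Almost surely, $f_\kappa(\cdot,S)$ and $f(\cdot,S)$ are positive finite mixtures of normal densities. Thus $L$ is smooth in $x$, with a gradient of at most linear growth. Differentiation gives $\nabla_x\log f_k=-E(\Sigma^{-1}\xi\mid\mathcal X,\kappa=k)$, and likewise for $f$. It follows that $\widehat\Sigma\nabla_xL=D\zeta$.

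Set
$$A=\Sigma^{-1/2}\widehat\Sigma^2\Sigma^{-1/2},\qquad Y=Z^TAZ-\operatorname{tr}A,$$
and let $E'$ denote expectation over $Z$ given $(P,\kappa,S)$. Since $D$ is a projection, Gaussian integration by parts yields
$$E\|D\zeta\|^2=E(\zeta^TD\zeta)=E\{E'(Z^TA\nabla_ZL)\}=E\{E'(YL)\}.\tag{6}$$

Let $c=\|\widehat\Sigma\|_F/\sqrt2$, which is a function of the data, and let $Y_+=\max(Y,0)$. For $y\ge0$ and $b>0$ we have $yL\le y\log\{y/(eb)\}+be^L$. Apply this with $y=Y_+$ and $b=c\alpha_\kappa$. By (5) and (6),
$$E\|D\zeta\|^2\le E\Big[E'\Big\{Y_+\log\frac{Y_+}{ec\alpha_\kappa}\Big\}+c\Big].\tag{7}$$

The matrix $A$ has the same eigenvalues as $\widehat\Sigma\Sigma^{-1}\widehat\Sigma\le\omega\widehat\Sigma$. Hence
$$E'Y^2=2\|A\|_F^2\le4\omega^2c^2,\qquad a:=E'Y_+=\tfrac12E'|Y|\le\omega c.$$
Jensen's inequality under the density $Y_+/a$ gives $E'(Y_+\log Y_+)\le a\log(4\omega^2c^2/a)$. Writing $a=s\omega c$, we see that the bracket in (7) is at most
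$$a\log(\omega/\alpha_\kappa)+\omega c\,s\log\{4/(es)\}+c.$$
Now $s\log\{4/(es)\}\le4/e^2$ and $1+4/e^2<\log5$. Therefore
$$E\|D\zeta\|^2\le E\{a\log(\omega/\alpha_\kappa)+\omega c\log5\}\le E\{\omega^2c\log(5/\alpha_\kappa)\}.\tag{8}$$
The last step uses $a\le\omega c$ and $\log\omega\le(\omega-1)\log(5/\alpha_\kappa)$.

Finally, $D\theta=-D\xi$. In part (a) we have $\zeta=\xi$, and Lemma 1 applies. In part (b) we use
$$E\|D\xi\|^2\le2E\|D\zeta\|^2+2E\|\xi-\zeta\|^2,\qquad E'\|\xi-\zeta\|^2=\operatorname{tr}\{(\widehat\Sigma-\Sigma)\Sigma^{-1}(\widehat\Sigma-\Sigma)\},$$
and Lemma 1 applies again. ∎

*Proof of Theorem 2.* Here $Y=\|Z\|^2-p$.

**Step 1: a variational formula.** We claim that
$$\Delta(p,K)=\sup_{\text{priors}}E\|D\theta\|^2=\sup_{\text{priors}}E(YL).\tag{9}$$
The second equality is (6). Lemma 1 shows that weighted averages achieve the supremum as an upper bound. Conversely, given a prior, take the candidates $\hat\theta_k=\mu_k$, and use zero for labels of probability zero. Every estimator then satisfies $E\{R(\theta,\hat\theta)-R(\theta,\hat\theta_\kappa)\}\ge E\|D\theta\|^2$. This proves (9) and the first assertion of the theorem.

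By (9), $\Delta$ is nondecreasing in both arguments, $\Delta(1,2)>0$, and $\Delta(p,K)\le p$. Revealing a label in two stages gives
$$\Delta(p,KK')\le\Delta(p,K)+\Delta(p,K').\tag{10}$$

In Steps 2 and 3 we prove that
$$\Delta(p,K)/p\to2\Phi(\ell)-1\quad\text{if }p\to\infty\text{ and }\log K/\sqrt{2p}\to\ell\in(0,\infty).\tag{11}$$

**Step 2: the lower bound in (11).** Let $\lambda=e^{-p/2}K^{-1/2}$. Let $\Pi_1,\ldots,\Pi_K$ be independent Poisson processes on $\mathbb R^p$ of intensity $(2\pi)^{-p/2}\lambda$, independent of $Z$. Put
$$N_k=\sum_{y\in\Pi_k}e^{-\|y\|^2/2},\qquad N=\sum_kN_k,\qquad T=\|Z\|^2/2.$$
Then $EN_k=\lambda$.

Give the points of $\Pi_k$ the label $k$, and consider the uniform prior on the points in the ball $\mathbb B_\rho$ of radius $\rho$. By (9), the sum of $E'\{YL_k(\theta+Z)\}$ over these labelled points $(\theta,k)$ is at most their number times $\Delta(p,K)$. Take expectations and use the Mecke formula, translation invariance and the symmetry of the labels. We obtain
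$$\Delta(p,K)\ge\frac1{|\mathbb B_\rho|}\int_{\mathbb B_\rho}E\Big\{Y\log\frac{e^{-T}+N^{\theta}}{e^{-T}+N_1^{\theta}}\Big\}\,d\theta,$$
where the superscript restricts the sums to $y\in\mathbb B_\rho-\theta-Z$.

The logarithm lies between $0$ and $T+N$. Substitute $\theta=\rho b$ with $\|b\|<1$ and let $\rho\to\infty$. Dominated convergence removes the superscripts. Integration by parts in $Z$ then gives
$$\Delta(p,K)\ge E\Big[2T\Big\{\frac1{1+e^TN_1}-\frac1{1+e^TN}\Big\}\Big].\tag{12}$$
The integrand is nonnegative.

By Markov's inequality, $N_1=O_P(\lambda)$. The part of $N$ coming from $\|y\|^2\ge p$ has mean $K\lambda\Pr(\chi_p^2\ge p)$ and variance at most $e^{-p/2}$ times that mean. Since $K\lambda e^{p/2}=K^{1/2}\to\infty$, Chebyshev's inequality gives $\Pr(N\ge K\lambda/3)\to1$.

Fix $0<\ell'<\ell$. The event $|T-p/2|\le\ell'\sqrt{p/2}$ has limiting probability $2\Phi(\ell')-1$. Because $\frac12\log K=\{\ell+o(1)\}\sqrt{p/2}$, on this event $e^TN_1\to0$ and $e^TN\to\infty$ in probability. So (12) gives $\liminf\Delta/p\ge2\Phi(\ell')-1$. Now let $\ell'\uparrow\ell$.

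**Step 3: the upper bound in (11).** Fix a prior. Let $z_\kappa=E(Z\mid\mathcal X,\kappa)$ and $\bar z=E(Z\mid\mathcal X)$, so that $\nabla L=z_\kappa-\bar z$. Let $g$ be continuously differentiable with $0\le g'\le1$. Integration by parts gives
$$E\{Yg(L)\}=E\{g'(L)z_\kappa^T\nabla L\}=E\big[g'(L)\{\|z_\kappa\|^2-\|\bar z\|^2-\bar z^T\nabla L\}\big].$$
By Jensen's inequality, the first term is at most $E\{g'(L)\|Z\|^2\}\le pEg'(L)+EY_+$. The second term is nonpositive.

For the third term, define
$$H(x)=\sum_k\int_{L_k(x)}^\infty e^{-t}g'(t)\,dt,$$
summing over labels of positive probability. Then $0\le H\le1$ and $\nabla H=-E\{g'(L)\nabla L\mid\mathcal X\}$. The third term is thus
$$E(\bar z^T\nabla H)=E(Z^T\nabla H)=E(YH)\le EY_+.$$
Since $2EY_+\le\sqrt{2p}$, we have shown that
$$E\{Yg(L)\}\le pEg'(L)+\sqrt{2p}.\tag{13}$$

Choose priors that come within $1$ of the supremum in (9). By (5) with $\alpha_k=1/K$, we have $\Pr(L>\log K+t)\le e^{-t}$. Hence every subsequence has a further subsequence along which
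$$\big(Y/\sqrt{2p},\ L/\sqrt{p/2}\big)\overset d\to(G,\Lambda),\qquad G\sim N(0,1),\qquad0\le\Lambda\le2\ell.$$
The first coordinate is bounded in $L^2$ and the second in $L^4$, so $\Delta/p\to E(G\Lambda)$. Applying (13) to $\sqrt{p/2}\,g(\cdot/\sqrt{p/2})$ and passing to the limit gives $E\{Gg(\Lambda)\}\le Eg'(\Lambda)$.

Let $F$ be the distribution function of $\Lambda$, and let $\gamma(t)=E(G;\Lambda>t)$. The last inequality says that $\gamma(t)\,dt\le dF(t)$, so $\gamma\le F'$ almost everywhere. Since $G$ is standard normal, we also have $\gamma\le I(F)$, where $I=\varphi\circ\Phi^{-1}$. Together these imply
$$\gamma\le\varphi(\ell)+F'\{1-\varphi(\ell)/I(F)\}_+\quad\text{almost everywhere}.$$
Integrating over $[0,2\ell]$,
$$E(G\Lambda)\le2\ell\varphi(\ell)+\int_0^1\Big\{1-\frac{\varphi(\ell)}{I(s)}\Big\}_+ds=2\ell\varphi(\ell)+\int_{-\ell}^{\ell}\{\varphi(y)-\varphi(\ell)\}\,dy=2\Phi(\ell)-1.$$
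This proves (11).

**Step 4: the other regimes.** For (b), we may assume by passing to subsequences that $\log K/\sqrt{2p}$ has a limit in $[0,\infty]$. A finite positive limit is covered by (11). If the limit is infinite, then (11), monotonicity and $\Delta\le p$ give $\Delta/p\to1$.

Suppose that the limit is zero. The first bound in (8) gives
$$\Delta(p,K)\le E(\chi_p^2-p)_+\log K+\sqrt{p/2}\,\log5=\{1+o(1)\}\sqrt{p/\pi}\,\log K.$$
For the reverse inequality, fix $\ell>0$ and let $j=\lceil\ell\sqrt{2p}/\log K\rceil$. By (10) and (11),
$$\Delta(p,K)\ge\frac{\Delta(p,K^j)}{j}=\{1+o(1)\}\frac{2\Phi(\ell)-1}{\ell}\sqrt{p/2}\,\log K.$$
Letting $\ell\downarrow0$ completes (b).

The upper bound in (a) follows from Step 1 and Theorem 1(a). For the lower bound, let $K_p=\lceil e^{\sqrt{2p}}\rceil$. By (11) and $\Delta(p,K_p)\ge\Delta(1,2)>0$, we have $\inf_p\Delta(p,K_p)/p>0$. By (10) and monotonicity, $\Delta(p,K)\ge\Delta(p,K_p)/\lceil\log K_p/\log K\rceil$. ∎

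*Proof of Theorem 3.* Write $x=\sqrt nV_n$, $h=\sqrt n\,v(P)$ and $\xi=x-h$. The subscript $(1)$ denotes the first $p$ coordinates. Fix $B>0$ and $0<\eta<1$. Let $Z^*\sim N(0,I_d)$ be independent of the data. We write $o$ for any quantity with $\lim_{\eta\to0}\limsup_n\sup_P|o|=0$ for each fixed $B$.

**Step 1: clipping.** Let $g_k(x)$ be the projection of $\sqrt n(\hat\theta_k-\tilde\theta)$ onto the ball of radius $B$. Put $\check\theta_k=\tilde\theta+g_k(x)/\sqrt n$. This is a convex combination of $\hat\theta_k$ and $\tilde\theta$, so every weighted average of the $\check\theta_k$ has the form (2).

If $\|\xi_{(1)}\|\le B$, the projection does not increase the loss. Otherwise the scaled loss of $\check\theta_k$ is at most $4\|\xi_{(1)}\|^2$. Hence
$$R_n(P,\check\theta_k)\le R_n(P,\hat\theta_k)+4E_P\big(\|\xi_{(1)}\|^2;\|\xi_{(1)}\|>B\big).\tag{14}$$

**Step 2: small perturbations.** We claim that
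$$E_P\|g_k(x+\eta Z^*)-g_k(x)\|^2=o.\tag{15}$$
Let $\mathcal A$ be the set on which a given coordinate of $g_k$ is at most $y$. For $\epsilon>0$, put $\mathcal D_0=\partial\mathcal A$ and $\mathcal D_j=\mathcal D_{j-1}+[-\epsilon,\epsilon]e_j$ for $j\le d$, where $e_j$ is the $j$th coordinate vector. These sets form semi-algebraic families in the real parameters $(n,y,\epsilon)$.

We use two standard facts (Bochnak et al., 1998). The boundary of a semi-algebraic set has Lebesgue measure zero. The members of a semi-algebraic family meet every line in a uniformly bounded number of intervals.

Under $N(h,\Omega)$ with $\Omega\in\mathcal O$, the conditional density of one coordinate given the others is uniformly bounded. So each set $\mathcal D_j\setminus\mathcal D_{j-1}$ has probability $O(\epsilon)$. The $\epsilon$-neighborhood of $\partial\mathcal A$ lies in $\mathcal D_d$. It therefore has probability at most $C_1\epsilon$, where $C_1$ does not depend on $(h,\Omega,n,y)$. By (A1),
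$$\limsup_n\sup_P\Pr\{\operatorname{dist}(x,\partial\mathcal A)\le\epsilon\}\le2C_1\epsilon.$$

Suppose that $\|\eta Z^*\|\le\epsilon$ and that the coordinate of $g_k$ changes by more than $\delta$. Then $x$ is within $\epsilon$ of $\partial\mathcal A$ for one of the finitely many levels $y\in\delta\mathbb Z\cap[-B,B]$. Let $\eta$, $\epsilon$ and $\delta$ tend to zero in that order. Since $g_k$ is bounded, (15) follows.

**Step 3: the weights.** Choose finitely many $\Omega_j\in\mathcal O$ and continuous functions $\chi_j\ge0$ on the space of matrices, summing to one, such that $\|\Omega-\Omega_j\|_F<\eta$ whenever $\Omega\in\mathcal O$ and $\chi_j(\Omega)>0$. Let $\Sigma_j$ be the leading block of $\Omega_j$.

For a weight function $w$ on $\mathbb R^d$, put
$$\mathcal L_w(y)=\Big\|y_{(1)}+\sum_kw_k(h+y)g_k(h+y)\Big\|^2\le2\|y_{(1)}\|^2+2B^2.\tag{16}$$
Write $\mathcal L_k$ when all weight is on $k$.

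The experiment $x\sim N(h,\Omega_j)$, $h\in\mathbb R^d$, has the form (3). Its auxiliary statistic is the residual of the last $d-p$ coordinates after linear regression on the first $p$. Theorem 1(a) therefore gives, for each $n$, weights $w^j$ such that for all $h$ and $k$,
$$\int\mathcal L_{w^j}\,dN(0,\Omega_j)\le\int\mathcal L_k\,dN(0,\Omega_j)+2^{-1/2}\|\Sigma_j\|_F\log(5/\alpha_k).\tag{17}$$
Let $\hat\theta_w$ be the average of the $\check\theta_k$ with weights
$$\sum_j\chi_j(\widehat\Omega)\,E\{w_k^j(x+\eta Z^*)\mid x\}.$$

**Step 4: comparison of risks.** Convexity of the loss, (A2), (A3) and (15) give
$$R_n(P,\hat\theta_w)\le\sum_j\chi_j\{\Omega(P)\}E_P\mathcal L_{w^j}(\xi+\eta Z^*)+o,\qquad E_P\mathcal L_k(\xi+\eta Z^*)=R_n(P,\check\theta_k)+o.$$

Along any sequence with $\Omega(P_n)\to\Omega$, the density of $\xi+\eta Z^*$ converges pointwise to that of $N(0,\Omega+\eta^2I)$, by (A1). Scheffé's lemma gives convergence in total variation, and compactness of $\mathcal O$ makes this uniform in $P$. When $\chi_j(\Omega)>0$, the limit is within $O(\eta)$ of $N(0,\Omega_j)$ in total variation. By (16) and (A3),
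$$E_P\mathcal L_w(\xi+\eta Z^*)=\int\mathcal L_w\,dN(0,\Omega_j)+o,$$
uniformly over weight functions $w$ and over $j$ with $\chi_j\{\Omega(P)\}>0$. Combining these relations with (17),
$$R_n(P,\hat\theta_w)\le R_n(P,\check\theta_k)+2^{-1/2}\|\Sigma(P)\|_F\log(5/\alpha_k)+o.$$

Given $\epsilon>0$, choose $B$ by (14) and (A3), and then choose $\eta$, so that the limit superior in the theorem is below $\epsilon$. Letting $\epsilon$ decrease slowly enough with $n$ completes the proof. ∎

*Proof of Proposition 1.* By Jensen's inequality it is enough to treat one draw. Let $y=\tilde\theta-Z^*/\sqrt t$ and $\tau=6/t$. The vector $y$ is independent of $(\tilde\theta+\sqrt t\,\Sigma Z^*,S)$. It is normal with mean $\theta$ and covariance $\Psi=\Sigma+I/t\le(\tau/4)I$.

Condition on the refitted candidates $c_k=\hat\theta_k^*$. Let $\bar c$ and $\Xi$ be their mean and covariance under the weights $w^*$. The Jacobian of $\bar c$ in $y$ is $2\Xi/\tau$. Stein's identity gives
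$$E\|\bar c-\theta\|^2=E\{\|y-\bar c\|^2+(4/\tau)\operatorname{tr}(\Psi\Xi)\}-\operatorname{tr}\Psi\le E\sum_jw_j^*\|y-c_j\|^2-\operatorname{tr}\Psi.$$
The weights $w^*$ minimize $\sum_jw_j\|y-c_j\|^2+\tau\sum_jw_j\log(w_j/\alpha_j)$, whose second sum is nonnegative. The right side is therefore at most $\|c_k-\theta\|^2+\tau\log(1/\alpha_k)$.

The chi-square divergence of $N(\theta,\Sigma+t\Sigma^2)$ from $N(\theta,\Sigma)$ is
$$|I-t^2\Sigma^2|^{-1/2}-1\le(1-\epsilon^2)^{-1/2}-1\le\epsilon^2.$$
The Cauchy–Schwarz inequality then gives $E\|c_k-\theta\|^2\le R(P,\hat\theta_k)+\epsilon\operatorname{sd}_P(\|\hat\theta_k-\theta\|^2)$. ∎

*Proof of Corollary 1.* Let $\theta=\operatorname{vec}\{\beta(\sum_i\mathbf X_i\mathbf X_i^T)^{1/2}\}$. Model (3) holds for its least squares estimator, with $\Sigma=I_q\otimes\Sigma_\varepsilon$. The statistic $S$ consists of the mean response and the residual covariance $\widehat\Sigma_\varepsilon=\Sigma_\varepsilon^{1/2}W\Sigma_\varepsilon^{1/2}$, where $mW$ is standard Wishart with $m$ degrees of freedom.

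Apply Theorem 1(b) with $\widehat\Sigma=I_q\otimes\widehat\Sigma_\varepsilon$. Since $E(W-I)^2=(r+1)I/m$, the last term has the stated value. Also,
$$E\|\widehat\Sigma\|_F^2\le q\,E\operatorname{tr}(\Sigma_\varepsilon^2W^2)\le3q\|\Sigma_\varepsilon\|_F^2.$$
For $r\le m$ and $s>0$, we have $\Pr(\|W\|^{1/2}>2+s)\le e^{-ms^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So $E\omega^4$ is bounded by an absolute constant, and the Cauchy–Schwarz inequality finishes the proof. ∎
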